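# Donsker-type theorems for maximum likelihood estimators over growing Sobolev balls: failure and recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\hat{\mathbb P}_n$ be the maximum likelihood estimator over all densities on $(0,1)$ that lie in a ball of radius $D_n$ of the Sobolev–Hilbert space of integer order $t\ge1$. Assume that the true density is non-constant, bounded away from zero, and uniformly interior to these balls. We determine all sequences $D_n$ for which $\sqrt n(\hat{\mathbb P}_n-\mathbb P)$ satisfies Donsker's theorem over Sobolev classes of order $s>1/2$. They form two separate ranges, $D_n\ll n^{(2t-1)/4}$ and $D_n\gg n^{(6t+1)/4}$, and the theorem fails between them. At $D_n\asymp n^t$ the estimator is not even weakly consistent. In the upper range it is efficient although its $L^1$-error tends to $2$. We also identify the leading term of the difference between $\hat{\mathbb P}_n$ and the empirical measure. For a fixed radius, with at most one exceptional value, this difference has exact order $n^{-2t/(2t+1)}$ on smooth functions. This answers, for these models, a question of Nickl (2007).

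**Keywords** Nonparametric maximum likelihood estimator · Uniform central limit theorem · Method of sieves · Lower bound · Double descent

**Mathematics Subject Classification** 60F05 · 62G07 · 62G20

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with law $\mathbb P$ and density $p_0$, and let $\mathbb P_n$ be their empirical measure. Nickl [10] studied the maximum likelihood estimator (MLE) $\hat{\mathbb P}_n$ over a Sobolev ball of order $t$ and fixed radius $D$ that has $p_0$ as an internal point. For the unit ball $\mathcal U_s$ of the Sobolev space of order $s>1/2$, he proved that
$$\sqrt n\sup_{f\in\mathcal U_s}|(\hat{\mathbb P}_n-\mathbb P_n)f|=o_{\mathbb P}\big(n^{-(\min(s,t)-k)/(2t+1)}\big)\quad\text{for every }k>1/2. \tag{1}$$
The MLE therefore inherits Donsker's theorem from $\mathbb P_n$. Gach and Pötscher [5] removed the positive lower bound that [10] imposes on the densities of the model. They also proved versions uniform in a parameter, and showed that the MLE is unique and always has norm $D$. For the Grenander estimator see [8, 15].

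Two questions about the reach of (1) remain. Nickl asks, after his Theorem 3, whether $\min(s,t)$ can be replaced by $s$. The second question comes from the internality assumption. The norm of $p_0$ is unknown, so the assumption can be secured only by letting $D=D_n$ grow. How fast may it grow?

The theory of sieves [6, 13] gives sufficient conditions for consistency and efficiency which restrict the size of the model. In exponential families, the corresponding threshold for asymptotic normality is a dimension of order $\sqrt n$ [12]. The asymptotic theory of penalized likelihood [4, 9, 14] concerns the range in which the density itself is estimated consistently. All this suggests a single threshold for $D_n$, beyond which the Donsker property is lost.

We show that there are two thresholds. For integer $t$, Theorem 1 gives necessary and sufficient conditions on $D_n$ for weak consistency and for the Donsker property. Each is lost as the radius increases, and each is regained when it increases further. Theorem 2 identifies the bias responsible for this. Its fixed-radius case shows that $\min(s,t)$ in (1) cannot be replaced by $s$.

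Section 2 states the theorems, Sect. 3 draws consequences, and Sect. 4 contains the proofs.

### 1.1 Notation and definitions

Let $\Omega=(0,1)$. We write $W^s$ for the $L^2$-Sobolev space of order $s$ on $\Omega$, $\|\cdot\|_s$ for its norm and $\mathcal U_s$ for its unit ball. For integer $t$ we use, as in [5], the Hilbert norm given by
$$\langle f,g\rangle_t=\sum_{\alpha=0}^t\int_\Omega f^{(\alpha)}g^{(\alpha)}.$$
For a linear functional $L$, put $\|L\|_{-s}=\sup_{f\in\mathcal U_s}|Lf|$. We set $\bar f=f-\mathbb Pf$ and
$$\nu_n=\sqrt n(\mathbb P_n-\mathbb P),\qquad \hat\nu_n=\sqrt n(\hat{\mathbb P}_n-\mathbb P).$$
For $s>1/2$, the class $\mathcal U_s$ is bounded, equicontinuous and Donsker [10, Proposition 2]. Thus $\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal U_s)$, where $\mathbb G$ is the $\mathbb P$-Brownian bridge.

A positive random sequence $Z_n$ has *exact order* $z_n$ if both $Z_n/z_n$ and $z_n/Z_n$ are $O_{\mathbb P}(1)$. The constants $c,C>0$ may change from line to line.

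## 2 Weak convergence of the MLE over growing balls

Let $\hat p_n$ maximize $\mathbb P_n\log p$ over
$$\mathcal P(D_n)=\Big\{p\in W^t:\ p\ge0,\ \int p=1,\ \|p\|_t\le D_n\Big\},$$
and let $\hat{\mathbb P}_n$ be the measure with density $\hat p_n$.

**Condition 1** *The order $t\ge1$ is an integer. The density $p_0$ belongs to $W^t$, is not constant, and satisfies $\inf p_0>0$. The radii are non-random, and $\inf_nD_n>\|p_0\|_t$.*

The results are expressed through
$$r_n=(D_n/n^t)^{2/(2t+1)},\qquad \varepsilon_n=\min(r_n,1/r_n).$$
The MLE will be seen to resolve details of length about $1/(nr_n)$. So $r_n$ is an effective number of parameters per observation.

**Theorem 1** *Assume Condition 1, and let $s>1/2$.*

1. *$\hat{\mathbb P}_n\to\mathbb P$ weakly in probability if and only if $\varepsilon_n\to0$.*
2. *The following are equivalent:*
   - *(a) $\|\hat\nu_n-\nu_n\|_{-s}=o_{\mathbb P}(1)$;*
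   - *(b) $\hat\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal U_s)$;*
   - *(c) $\hat\nu_n(f)\rightsquigarrow N(0,\mathbb P\bar f^2)$ for every polynomial $f$;*
   - *(d) $\sqrt n\,\varepsilon_n\to0$, that is,*
$$\min\big(D_n/n^{(2t-1)/4},\ n^{(6t+1)/4}/D_n\big)\to0.$$

For $t=1$, for example, Donsker's theorem holds for $D_n\ll n^{1/4}$ and for $D_n\gg n^{7/4}$, and consistency fails at $D_n\asymp n$. The failure occurs at every density admitted by Condition 1.

The necessity assertions follow from exact limits. Put
$$a_t=\frac1{4t^2\sin(\pi/(2t))},\qquad I(x)=\int_0^xp_0^{-1/(2t)},\qquad I=I(1).$$

**Theorem 2** *Assume Condition 1, and let $s>t$.*

1. *Suppose $r_n\to0$ and $D_n\to D\le\infty$, and put $\delta=1-\|p_0\|_t^2/D^2$. Then $\|\hat{\mathbb P}_n-\mathbb P_n\|_{-t}=O_{\mathbb P}(r_n)$. Moreover $r_n^{-1}(\hat{\mathbb P}_n-\mathbb P_n)$ converges in probability in $\ell^\infty(\mathcal U_s)$ to*
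$$f\longmapsto-\Big(\frac{a_tI}{\delta}\Big)^{\frac{2t}{2t+1}}\Big[\frac{\langle p_0,\bar fp_0\rangle_t}{D^2}+\frac\delta I\int\bar f\,p_0^{-1/(2t)}\Big]. \tag{2}$$
2. *Suppose $r_n\to r\in(0,\infty)$. Then $\hat{\mathbb P}_n$ converges weakly in probability to a law $\mathbb P^*\ne\mathbb P$. Its density is proportional to $p_0\,\varphi(\kappa p_0)$. Here $\kappa>0$ depends on $r,t,p_0$, and $\varphi$ is a positive real-analytic function on $(0,\infty)$ that depends only on $t$ and satisfies*
$$\varphi(0+)=\frac{2t-1}{2t+1},\qquad\varphi(\infty)=1.$$
3. *Suppose $r_n\to\infty$. Then $\|\hat p_n-p_0\|_{L^1}\to2$ in probability. If also $r_n=o(n)$, then $r_n(\hat{\mathbb P}_n-\mathbb P_n)$ converges in probability in $\ell^\infty(\mathcal U_s)$ to*
$$f\longmapsto c_t\int\bar f\,p_0^2, \tag{3}$$
*where $c_t>0$ depends only on $t$.*

At either threshold in Theorem 1, $\hat\nu_n$ therefore converges in $\ell^\infty(\mathcal U_s)$, $s>t$, to $\mathbb G$ plus a non-zero deterministic shift.

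### 2.1 Discussion

The mechanism can be described informally. The likelihood equations express $\mathbb P_n$, up to terms of lower order, as a mixture of $\hat{\mathbb P}_n$ and the normalized roughness $|\hat p_n^{(t)}|^2dx$. For small $r_n$, the roughness has weight of order $r_n$. The part of it that is spent on fitting noise is distributed like $p_0^{-1/(2t)}$ and not like $p_0$. This gives (2).

For large $r_n$, the MLE consists of narrow peaks at the observations. Isolated peaks are translates of one another and receive equal mass, as they do under $\mathbb P_n$. A fraction of order $1/r_n$ of the peaks overlap. On average these receive extra mass, which gives (3).

The pattern resembles the double descent of prediction error described in [1]. Here the loss is a metric for the weak topology, and the second descent goes all the way to the efficiency bound. In the upper range the MLE is not consistent as a density estimator, so it does not have the plug-in property of [3].

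## 3 Some implications of Theorems 1 and 2

### 3.1 The rate for a fixed radius

The model of [10] contains the additional constraint $p\ge\zeta$, where $0<\zeta<\inf p_0$. Let $\hat p_{n,\zeta}$ be the MLE under this constraint.

**Corollary 1** *Assume Condition 1.*

1. *If $D_n=O(n^{(2t-1)/4})$, then $\hat p_{n,\zeta}=\hat p_n$ with probability tending to one.*
2. *Let $D_n=D$ be fixed. For all but at most one value of $D>\|p_0\|_t$ and for every $s\ge t$, the norm $\|\hat\nu_n-\nu_n\|_{-s}$ has exact order $n^{-(t-1/2)/(2t+1)}$. The lower bound is attained on a single polynomial.*

Thus the rate in (1) does not improve once $s$ exceeds $t$, and for $s\ge t$ one may take $k=1/2$ if $o_{\mathbb P}$ is replaced by $O_{\mathbb P}$. By Part 1, this conclusion and the sharpness of the first threshold also hold under the constraint $p\ge\zeta$.

### 3.2 The estimation error

**Corollary 2** *Under Condition 1, $\|\hat{\mathbb P}_n-\mathbb P\|_{-s}$ has exact order $n^{-1/2}+\varepsilon_n$ for every $s\ge t$.*

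### 3.3 Remarks

1. (*Uniform density*) Non-constancy of $p_0$ is used only to show that the limits in Theorem 2 do not vanish and that $\mathbb P^*\neq\mathbb P$. The sufficiency assertions of Theorem 1 do not need it.
2. (*Scope*) The proofs use that the norm is local and that $\Omega$ is an interval. We make no claim for fractional $t$, for other equivalent norms, or in higher dimensions. The upper range concerns the model without the constraint $p\ge\zeta$.

## 4 Proofs and preliminary results

Sections 4.1–4.5 use only that $p_0\in W^t$ and $\inf p_0>0$. All statements there also hold along subsequences of sample sizes.

We use the following standard facts. The imbedding $W^t\hookrightarrow C^{t-1}[0,1]$ is compact, and the resulting Ehrling inequalities hold, as does the Gagliardo–Nirenberg inequality. Moreover,
$$\|fg\|_t\le C(\|f\|_\infty\|g\|_t+\|f\|_t\|g\|_\infty). \tag{4}$$

### 4.1 The penalized likelihood

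For $\beta>0$, consider the problem (cf. [4]) of maximizing
$$\mathbb P_n\log q-\int q-\frac\beta2\|q\|_t^2\qquad\text{over }q\in W^t,\ q\ge0.$$
The criterion is strictly concave, coercive and weakly upper semicontinuous, so it has a unique maximizer $q_\beta$. Put $M_\beta=\int q_\beta$ and $D(\beta)=\|q_\beta\|_t/M_\beta$.

**Lemma 1** *The density $q_\beta/M_\beta$ is the unique MLE over $\mathcal P(D(\beta))$. For all $f\in W^t$,*
$$\mathbb P_nf=\int fq_\beta+\beta\langle q_\beta,fq_\beta\rangle_t. \tag{5}$$
*In particular,*
$$1-M_\beta=\beta\|q_\beta\|_t^2,\qquad D(\beta)^2=\frac{1-M_\beta}{\beta M_\beta^2}. \tag{6}$$
*Furthermore,*
$$\|q_\beta-q_{\beta'}\|_t\le|\beta/\beta'-1|\,\|q_\beta\|_t, \tag{7}$$
*and $D(\cdot)$ is continuous and non-increasing.*

*Proof* For the first claim, compare $q_\beta$ with $M_\beta p$, where $p\in\mathcal P(D(\beta))$. For (5), differentiate the criterion along $q_\beta(1+\epsilon f)$. Taking $f=1$ gives (6).

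Write $q,M,D$ and $q',M',D'$ for the quantities belonging to $\beta$ and $\beta'$. Adding the first-order inequalities at $q$ in direction $q'-q$ and at $q'$ in direction $q-q'$ gives
$$\mathbb P_n\frac{(q-q')^2}{qq'}+\langle\beta q-\beta'q',q-q'\rangle_t\le0.$$
This implies (7), and hence continuity.

Let $\beta<\beta'$. Use $cq'$ as a competitor for $\beta$ and $q/c$ as a competitor for $\beta'$, and add the two inequalities. The logarithmic terms cancel. The choice $c=M/M'$ yields
$$(\beta'M'^2-\beta M^2)(D'^2-D^2)\le0.$$
The choice $c=\sqrt{\beta'/\beta}$ yields $\beta'M'^2>\beta M^2$ unless $q=cq'$, in which case $D=D'$. Hence $D'\le D$. □

We shall locate the MLE as follows. Suppose that non-random $\beta_n$ satisfy, for all $c<1<c'$,
$$D(c'\beta_n)<D_n<D(c\beta_n)\quad\text{with probability tending to one}. \tag{8}$$
By Lemma 1 there are then random $\hat\beta_n$ with $\hat\beta_n/\beta_n\to1$ in probability such that $\hat p_n=q_{\hat\beta_n}/M_{\hat\beta_n}$ with probability tending to one.

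### 4.2 Small radii

**Proposition 1** *Let $\beta=h^{2t}$, where $nh\to\infty$ and $\sigma^2:=1/(nh^{2t+1})$ is bounded away from zero. Let $\hat\beta/\beta\to1$ in probability, and put $q=q_{\hat\beta}$, $v=q-p_0$. Then $\|v\|_t=O_{\mathbb P}(\sigma)$, and for each $f\in W^t$,*
$$\langle q,fq\rangle_t=\langle p_0,fp_0\rangle_t+a_t\sigma^2\int fp_0^{-1/(2t)}+o_{\mathbb P}(\sigma^2). \tag{9}$$
*If $nh^2$ is bounded away from zero, then also $\|v\|_{L^2}=O_{\mathbb P}((nh)^{-1/2})$ and $\|v\|_\infty=o_{\mathbb P}(1)$.*

Since $nh$ may diverge arbitrarily slowly, the likelihood cannot be linearized globally. We use Dirichlet–Neumann bracketing instead.

Fix $K\ge1$, and divide $\Omega$ into $\lfloor1/(Kh)\rfloor$ blocks $B$ of equal length $b\sim Kh$. For $w>0$ and $v\ge-p_0$, define
$$H_B^w(v)=\sum_{X_i\in B}\log\Big(1+\frac v{p_0}(X_i)\Big)-n\int_Bv-\frac{wn\beta}2\int_B|v^{(t)}|^2,\qquad H^w=\sum_BH_B^w.$$
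Let $G_B^+(w)$ be the supremum of $H^w_B$ over such $v\in W^t(B)$. Let $G_B^-(w)$ be its maximum over those $v\in W_0^t(B)$ with $|v|\le(nh)^{-1/4}$. Here $W_0^t$ means that $v,\dots,v^{(t-1)}$ vanish at both endpoints.

Denote by $v_B$ the function $v|_B$ after the affine change of variable from $B$ to $(0,1)$. Put $m=nb$. Let $\omega$ be the convex function equal to $x^2$ on $[0,1]$ and to $2x-1$ on $[1,\infty)$.

**Lemma 2** *Fix $K$ and $w$.*

1. *There are random variables $Z_B$, each of whose moments is bounded uniformly in $B$ and $n$, such that for all $v\ge-p_0$,*
$$H_B^w(v)\le CZ_B-cm\,\omega(\|v_B\|_t). \tag{10}$$
2. *For every interval $A\subset\Omega$, $h\sum_{B\subset A}G_B^\pm(w)\to\int_A\gamma_K^\pm(wp_0)$ in probability. The functions $\gamma_K^\pm$ satisfy $\gamma_K^\pm(z)\to ta_tz^{-1/(2t)}$ as $K\to\infty$, locally uniformly in $z>0$.*

*Proof* Let $Q$ be $m^{-1}$ times the counting measure of the observations in $B$, transported to $(0,1)$. Its mean has density $p_B:=(p_0)_B$, and $\|p_B'\|_{L^2}\to0$ uniformly in $B$. Put
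$$\xi=\sup_y\Big|Q(0,y]-\int_0^yp_B\Big|,\qquad Z_B=m\xi^2.$$
The moment bounds follow by conditioning on the number of observations in $B$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality. We have
$$m^{-1}H_B^w(v)=Q\log(1+v_B/p_B)-\int v_B-\frac w2(h/b)^{2t}\|v_B^{(t)}\|_{L^2}^2.$$

*Part 1.* Write $x=\|v_B\|_t$. Let $\chi(z)=\log(1+z)$ for $z\ge0$, and $\chi(z)=z-z^2/2$ for $-1\le z\le0$. Then $\chi$ is Lipschitz, dominates $\log(1+z)$, and satisfies $z-\chi(z)\ge c\,\omega(|z|)$.

Integration by parts gives $|(Q-p_B\,dy)\chi(v_B/p_B)|\le C\xi x$. Jensen's inequality and the bound $x\le C(\|v_B\|_{L^1}+\|v_B^{(t)}\|_{L^2})$ then give
$$m^{-1}H_B^w(v)\le C\xi x-c\,\omega(x).$$
This implies (10) when $\xi$ is below a small constant. Otherwise $Q$ has mass at most $C\xi$. Using $\log(1+v_B/p_B)\le C\sqrt x$ and $\int v_B\ge\|v_B\|_{L^1}-C$, we obtain
$$m^{-1}H_B^w(v)\le C\xi\sqrt x+C-cx\le C'\xi^2-cx/2,$$
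which again implies (10).

*Part 2.* Take a sequence of blocks shrinking to a point of $[0,1]$ at which $p_0$ has the value $p$. The process $y\mapsto\sqrt m\,(Q(0,y]-\int_0^yp_B)$ converges in law, in the sup-norm, to $\sqrt p\,\mathbb B$, where $\mathbb B$ is Brownian motion. For two sequences of distinct blocks the limits are independent.

Since $H_B^w(0)=0$, (10) allows us to restrict both suprema to functions $\psi=\sqrt m\,v_B$ with $\|\psi\|_t=O_{\mathbb P}(1)$. On such sets the pointwise constraints are asymptotically void. Taylor's formula shows that $H_B^w$ converges in law, uniformly on bounded sets of $\psi$, to
$$p^{-1/2}\int\psi\,d\mathbb B-\frac1{2p}\int\psi^2-\frac{w}{2K^{2t}}\int|\psi^{(t)}|^2.$$
Let $e_k^+$ and $e_k^-$ be the eigenvalues of the form $\int|\psi^{(t)}|^2$ on $W^t$ and $W_0^t$. Diagonalizing, we find that the supremum of the last display has mean $K\gamma_K^\pm(wp)$, where
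$$\gamma_K^\pm(z)=\frac1{2K}\sum_k\frac1{1+zK^{-2t}e_k^\pm}.$$
Because $0\le G_B^\pm\le CZ_B$, means and covariances converge. The sequences of blocks were arbitrary, so this convergence is uniform over blocks and pairs of distinct blocks. Chebyshev's inequality gives the stated limit.

Finally, the periodic functions lie between $W_0^t$ and $W^t$, with finite codimensions. The min-max principle therefore gives $e_k^\pm\sim(\pi k)^{2t}$. Consequently
$$\gamma_K^\pm(z)\to\frac12\int_0^\infty\frac{dx}{1+z(\pi x)^{2t}}=ta_tz^{-1/(2t)}.\qquad\square$$

*Proof of Proposition 1* Put $\hat w=\hat\beta/\beta$ and $\Theta(v)=\|v\|_{t-1}^2+2\langle p_0,v\rangle_t$. Since $hn\beta=\sigma^{-2}$, the function $v$ maximizes
$$hH^{\hat w}(v)-\hat w\,\Theta(v)/(2\sigma^2). \tag{11}$$

*Step 1: a priori bounds.* We may assume $1/2\le\hat w\le2$. Compare $v$ with $0$, and apply (10) with $K=1$ and $w=1/4$. This gives
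$$cnh^2\sum_B\omega(\|v_B\|_t)+\frac{\|v^{(t)}\|_{L^2}^2}{8\sigma^2}\le O_{\mathbb P}(1)+\frac{C\|v\|_t}{\sigma^2}.$$
By (6), $\|v\|_{L^1}\le2$, so $\|v\|_t\le C(1+\|v^{(t)}\|_{L^2})$. It follows that
$$\|v\|_t=O_{\mathbb P}(\sigma),\qquad\sum_B\omega(\|v_B\|_t)=O_{\mathbb P}(1/(nh^2)). \tag{12}$$
Jensen's inequality now gives $\omega(\|v\|_{L^1})=O_{\mathbb P}(1/(nh))=o_{\mathbb P}(1)$.

Thus $v/\sigma$ is bounded in $W^t$ and tends to zero in $L^1$, in probability. Hence
$$\|v\|_{C^{t-1}}=o_{\mathbb P}(\sigma),\qquad Lv=o_{\mathbb P}(\sigma)\ \text{ for each }L\in(W^t)'. \tag{13}$$
In particular, $\Theta(v)=o_{\mathbb P}(\sigma^2)$.

*Step 2: the value of the maximum.* For fixed $K$, join the maximizers defining $G_B^-(1)$ into a function $v^-\in W^t$. We have $\|v^-\|_\infty\to0$. Since $H^1(v^-)\ge0$, inequality (10) with $w=1/2$ gives $\|v^-\|_t=O_{\mathbb P}(\sigma)$. So (13) holds for $v^-$ as well.

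At both $v$ and $v^-$, the criterion (11) therefore equals $hH^1+o_{\mathbb P}(1)$. Lemma 2, with $K$ arbitrarily large, yields
$$hH^1(v)\ge ta_tI-o_{\mathbb P}(1).$$

*Step 3: the distribution of the roughness.* Put $E_n(x)=\sigma^{-2}\int_0^x|v^{(t)}|^2$, and fix $w>0$. If $w>1$, give weight $w$ to the blocks contained in $(0,x)$. If $w<1$, give weight $w$ to the blocks meeting $(0,x)$. Give weight $1$ to all other blocks. Bounding each block by $G_B^+$ and taking $K$ arbitrarily large, we get
$$hH^1(v)-\tfrac12(w-1)E_n(x)\le ta_t\big[w^{-1/(2t)}I(x)+I-I(x)\big]+o_{\mathbb P}(1).$$
Together with Step 2, this gives
$$(w-1)E_n(x)\ge2ta_t(1-w^{-1/(2t)})I(x)-o_{\mathbb P}(1).$$
Letting $w\downarrow1$ and $w\uparrow1$, we conclude that
$$E_n(x)\to a_tI(x)\quad\text{in probability, for each }x\in[0,1]. \tag{14}$$
By (13) and Leibniz' rule,
$$\langle q,fq\rangle_t-\langle p_0,fp_0\rangle_t=\int f|v^{(t)}|^2+o_{\mathbb P}(\sigma^2).$$
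Now (9) follows from (14).

*Step 4: the case $nh^2\ge c$.* By (12), $\max_B\|v_B\|_t=O_{\mathbb P}(1)$. Therefore
$$\|v\|_{L^2}^2\le b\sum_B\|v_B\|_t^2=O_{\mathbb P}(1/(nh)).$$
On an interval $A$ of fixed length $\eta$, the Gagliardo–Nirenberg inequality gives
$$\sup_A|v|\le C\|v\|_{L^2}^{1-1/(2t)}\|v^{(t)}\|_{L^2(A)}^{1/(2t)}+C_\eta\|v\|_{L^2}.$$
By (14), the right-hand side is $\eta^{1/(4t)}O_{\mathbb P}((nh^2)^{-1/2})+o_{\mathbb P}(1)$, where the $O_{\mathbb P}$-term does not depend on $A$. Cover $\Omega$ by finitely many such intervals, and let $\eta\to0$. □

### 4.3 Localization of the maximizer

Let $0\le\ell\le1$. Let $A$ be either $\mathbb R$ or, if $\ell>0$, the interval $(0,1/\ell)$. For a finite multiset $Y\subset A$, let $u[Y,A,\ell]$ maximize
$$\sum_{y\in Y}\log u(y)-\int_Au-\frac12\int_Ae_\ell(u),\qquad e_\ell(u)=\sum_{\alpha=0}^t\ell^{2(t-\alpha)}|u^{(\alpha)}|^2,$$
over non-negative $u\in L^1(A)\cap W^t(A)$. For $\ell=0$ this means $e_0(u)=|u^{(t)}|^2$. The maximizer exists, because $\|u\|_{L^1}+\|u^{(t)}\|_{L^2}$ controls the $W^t(A)$-norm, and it is unique by strict concavity.

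A change of variables shows that for $\beta=n\ell^{2t+1}$,
$$n\ell\,q_\beta(\ell\,\cdot)=u[\{X_i/\ell\},(0,1/\ell),\ell]. \tag{15}$$

Given $c_0>0$, call $z$ a *cut point* of $Y$ if
$$\#\big(Y\cap(z-R,z+R)\big)\le c_0R^{2t+1}\quad\text{for all }R>0.$$
Put $R_k=(k/c_0)^{1/(2t+1)}$. Then $z$ is a cut point exactly when $(z-R_k,z+R_k)$ contains fewer than $k$ points of $Y$, for every $k\ge1$. A cut point of $Y$ is a cut point of every subset of $Y$.

The next lemma is proved by a local energy method, of the kind used in [2] to show compactness of supports.

**Lemma 3** *There is $c_0=c_0(t)>0$ with the following property. Suppose $\ell^{2t+1}\#Y\le c_0$, and let $u=u[Y,A,\ell]$.*

1. *The functions $u,\dots,u^{(t-1)}$ vanish at every cut point in the closure $\bar A$.*
2. *If each finite endpoint of an interval $A'\subset A$ is a cut point or an endpoint of $A$, then $\int_{A'}u\le\#(Y\cap A')$.*
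3. *If $z<z'$ are cut points in $\bar A$, then $u\,1_{(z,z')}=u[Y\cap(z,z'),\mathbb R,\ell]$.*

*Proof* Let $z\in\bar A$ be a cut point, and put
$$\mathcal E(R)=\int_{A\cap(z-R,z+R)}(u+e_\ell(u)),\qquad R_*=(\#Y/c_0)^{1/(2t+1)}\le1/\ell.$$
Varying $u$ along $u(1+\epsilon\eta)$ gives
$$\sum_{y\in Y}\eta(y)=\int\eta u+\sum_\alpha\ell^{2(t-\alpha)}\int u^{(\alpha)}(\eta u)^{(\alpha)}. \tag{16}$$
With $\eta=1$ we get $\mathcal E(R_*)\le\#Y=c_0R_*^{2t+1}$.

For $2R\le R_*$, choose $0\le\eta\le1$ supported in $(z-2R,z+2R)$, equal to one on $(z-R,z+R)$, with $|\eta^{(j)}|\le CR^{-j}$. The interval $A\cap(z-2R,z+2R)$ has length between $2R$ and $4R$. On it, Ehrling's inequality and scaling give, for $j<\alpha$,
$$R^{j-\alpha}\|u^{(j)}\|_{L^2}\le\epsilon\|u^{(\alpha)}\|_{L^2}+C_\epsilon R^{-\alpha-1/2}\|u\|_{L^1}.$$
Apply this to the terms of (16) that contain derivatives of $\eta$, and use $\ell R\le1$. With $\epsilon$ small, we obtain
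$$\mathcal E(R)\le c_0(2R)^{2t+1}+2^{-2t-3}\mathcal E(2R)+CR^{-2t-1}\mathcal E(2R)^2.$$
For $\theta(R)=\mathcal E(R)/R^{2t+1}$ this reads
$$\theta(R)\le2^{2t+1}c_0+\theta(2R)/4+C_1\theta(2R)^2,$$
where $C_1$ depends only on $t$. Choose $c_0=2^{-2t-4}/C_1$. Induction gives $\theta(2^{-k}R_*)\le1/(4C_1)$ for all $k$.

Along this sequence of radii, the integral of $u\ge0$ over $A\cap(z-R,z+R)$ is $O(R^{2t+1})=o(R^t)$. Since $u\in C^{t-1}$, its Taylor polynomial of degree $t-1$ at $z$ must vanish. This proves Part 1.

By Part 1, we may take $\eta=1_{A'}$ in (16), which gives Part 2. In Part 3, both functions restrict on $(z,z')$ to the unique maximizer over the non-negative functions in $W_0^t(z,z')$. The right-hand side vanishes outside $(z,z')$ by Part 2. □

We fix this $c_0$ from now on. For a fixed number of points and small $\ell\ge0$, the map $(Y,\ell)\mapsto u[Y,\mathbb R,\ell]$ is continuous into $L^1$. Indeed, along a convergent sequence $(Y,\ell)$ the maximizers are bounded in $W^t$ by (16), and have supports in a fixed compact set by Lemma 3. Every weak limit point maximizes the limiting criterion, so uniqueness gives the claim.

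### 4.4 Large radii

Let $\mu_1(\ell)$ and $\mu_2(r,\ell)$ be the integrals of $u[\{0\},\mathbb R,\ell]$ and $u[\{0,r\},\mathbb R,\ell]$. Put
$$g(r,\ell)=\mu_2(r,\ell)-2\mu_1(\ell),\qquad\Gamma=\int_0^\infty g(r,0)\,dr.$$
For small $\ell$, the function $g$ is continuous and even in $r$, and it vanishes for $|r|\ge2R_2$ by Lemma 3.

**Lemma 4** *We have $\mu_1(0)=(2t-1)/(2t+1)$ and $\Gamma>0$.*

*Proof* Take $\ell=0$. Let $F_1$ and $F(r)$ be the maximal values for $\{0\}$ and $\{0,r\}$. By (16), a maximizer for $k$ points that has integral $\mu$ satisfies $\int|u^{(t)}|^2=k-\mu$. Dilation by a factor $\lambda$ multiplies these two integrals by $\lambda$ and $\lambda^{1-2t}$.

For one point, stationarity at $\lambda=1$ gives $\mu_1=(2t-1)(1-\mu_1)/2$. This is the first claim. For two points, dilation gives
$$F(\lambda r)\ge F(r)-(\lambda-1)\mu_2(r,0)-\tfrac12(\lambda^{1-2t}-1)(2-\mu_2(r,0)).$$
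Exchange the roles of $r$ and $\lambda r$, and use the continuity of $\mu_2$. We find that $F$ is differentiable on $(0,\infty)$, with $rF'(r)=-(t+\frac12)g(r,0)$. Since $F$ is bounded and equals $2F_1$ for large $r$, integration by parts yields
$$(t+\tfrac12)\Gamma=\int_0^\infty(F(r)-2F_1)\,dr.$$
Let $u_1$ be the one-point maximizer. It is even and has compact support. The competitor $u_1+u_1(\cdot-r)$ shows that
$$F(r)-2F_1\ge2\log\Big(1+\frac{u_1(r)}{u_1(0)}\Big)-\int u_1^{(t)}(y)\,u_1^{(t)}(y-r)\,dy.$$
The last integral is even in $r$, and its integral over $r\in\mathbb R$ is $(\int u_1^{(t)})^2=0$. The logarithmic term has a positive integral over $(0,\infty)$. □

**Proposition 2** *Let $\rho=n\ell\to0$, and let $\hat\ell/\ell\to1$ in probability. Put $q=q_{n\hat\ell^{2t+1}}$ and $\hat\mu=\mu_1(\hat\ell)$. With probability tending to one there is a probability density $k_n$ supported in $[-C\ell,C\ell]$ such that*
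$$\|q-\hat\mu\,\mathbb P_n*k_n\|_{L^1}=O_{\mathbb P}(\rho). \tag{17}$$
*If $n^2\ell\to\infty$, then for each $f\in W^1$,*
$$\int fq=\hat\mu\,\mathbb P_nf+\rho\,\Gamma\int fp_0^2+o_{\mathbb P}(\rho). \tag{18}$$

*Proof* Put $y_i=X_i/\hat\ell$, and use (15). Call two points *linked* if their distance is less than $2R_2$. Call the connected components of $\bigcup_i(y_i-R_2,y_i+R_2)$ *clusters*. With probability tending to one, all clusters lie in $(0,1/\hat\ell)$.

Call $y_i$ *regular* if, for each $k\ge3$, the interval $(y_i-4R_k,y_i+4R_k)$ contains fewer than $k$ points. A cluster containing a regular point is called *good*. A good cluster contains at most two points. Its endpoints lie within $3R_2$ of the regular point and at distance at least $R_2$ from all points, so they are cut points.

Linkage and irregularity persist when $\hat\ell$ is increased, so we may bound their counts at the non-random scale $2\ell$. At that scale, the expected number of linked pairs is $O(n\rho)$. The expected number of irregular points is at most
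$$n\sum_{k\ge3}\frac{(C\rho R_k)^{k-1}}{(k-1)!}=O(n\rho^2).$$
The expected number of linked pairs with an irregular member is at most
$$Cn\rho\sum_{k\ge3}\frac{(C\rho R_k)^{k-2}}{(k-2)!}=O(n\rho^2).$$

By Lemma 3, on each good cluster the maximizer equals the one-point or two-point maximizer. Its integral outside the good clusters is at most the number of irregular points. This proves (17), with $k_n$ the normalized and rescaled one-point maximizer.

A function $f\in W^1$ is Hölder continuous of order $1/2$. The same decomposition therefore gives
$$n\int fq=\hat\mu\sum_if(X_i)+\sum_{i<j}g\Big(\frac{X_j-X_i}{\hat\ell},\hat\ell\Big)f(X_i)+O_{\mathbb P}(n\rho^2+n\ell^{1/2}).$$
If $n^2\ell\to\infty$, the remainder is $o_{\mathbb P}(n\rho)$. By uniform continuity of $g$, replacing its values in the double sum by $g((X_j-X_i)/\ell,0)$ also costs $o_{\mathbb P}(n\rho)$. The resulting sum has mean $n\rho(\Gamma\int fp_0^2+o(1))$ and variance $O(n^2\ell+n^3\ell^2)=o((n\rho)^2)$. This proves (18). □

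### 4.5 Critical radii

Let $\Pi_\rho$ be a Poisson process on $\mathbb R$ with intensity $\rho$.

**Lemma 5** *For each $\rho>0$, the probability that no integer in $[0,L]$ is a cut point of $\Pi_\rho$ is at most $Ce^{-cL}$.*

*Proof* Let $n_j$ be the number of points in $[j,j+1)$, and put $s_j=(2n_j/c_0)^{1/2}$. Say that $j$ *blocks* the integer $z$ if $\operatorname{dist}(z,[j,j+1])<s_j$.

Suppose $z$ is not blocked. Then $(z-1,z+1)$ contains no points. For $R>1$, the interval $(z-R,z+R)$ contains at most $c_0\sum_{d<R}d^2\le c_0R^3$ points. Hence $z$ is a cut point.

The $s_j$ are i.i.d., and $\Pr(s_j>a)\le Ce^{-ca^2}$. Fix an integer $a$. Let $S$ count the intervals $[2ai,2a(i+1))\subset[0,L]$ that contain no points. The midpoint of such an interval can be blocked only by some $j$ with $s_j>a$.

The probability that some $j\notin[-L,2L]$ blocks an integer in $[0,L]$ is at most $Ce^{-cL}$. The remaining $j$ block at most
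$$T=\sum_{-L\le j\le2L}(2s_j+2)1\{s_j>a\}$$
of these midpoints. Now $ES\sim Le^{-2a\rho}/(2a)$, whereas $ET\le CLe^{-ca^2}$ with $c,C$ independent of $a$. Choose $a$ so large that $ET\le ES/3$ for all large $L$. Both $S$ and $T$ are sums of i.i.d. variables with exponential moments. Chernoff's bound therefore gives $\Pr(T\ge S)\le Ce^{-cL}$. □

Put
$$\Phi_L=\int_0^1u[\Pi_\rho\cap(-L,L),\mathbb R,0].$$
If $\Pi_\rho$ has cut points in $[-L,0]$ and in $[1,L]$, then $\Phi_{L'}=\Phi_L$ for all $L'\ge L$, by Lemma 3. Thus $\Phi=\lim_L\Phi_L$ exists almost surely.

All the $\Phi_L$ are bounded by the number $V$ of points between the nearest integer cut points on the two sides of $(0,1)$. By Lemma 5, $V$ has finite moments of all orders. Define
$$\varphi(\rho)=E_\rho\Phi/\rho>0.$$

The next proof follows two familiar patterns: the law of large numbers for stabilizing functionals [11], and the derivation of analyticity from exponential tails in percolation [7].

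**Proposition 3** *Let $\kappa>0$, $\ell=\kappa/n$ and $\beta=n\ell^{2t+1}$. For every $f\in C[0,1]$,*
$$\int fq_\beta\to\int fp_0\,\varphi(\kappa p_0)\quad\text{in probability}. \tag{19}$$
*The function $\varphi$ is real-analytic, with $\varphi(0+)=(2t-1)/(2t+1)$ and $\varphi(\infty)=1$.*

*Proof* *Step 1: the limit.* We can couple $Y=\{X_i/\ell\}$ with a Poisson process of intensity $2\kappa\|p_0\|_\infty$ that contains $Y$ on an event of probability tending to one. Let $u$ be the function (15), extended by zero. Let $U_j=\int_j^{j+1}u$ on that event, and $U_j=0$ otherwise. By Lemmas 3 and 5, each moment of $U_j$ is bounded uniformly in $j$ and $n$.

Fix $x\in\Omega$, and let $j=\lfloor x/\ell\rfloor$. Outside an event of probability $Ce^{-cL}+o(1)$,
$$U_j=\int_0^1u[(Y-j)\cap(-L,L),\mathbb R,\ell].$$
The configuration on the right converges in law to $\Pi_{\kappa p_0(x)}\cap(-L,L)$. The limits at two distinct points $x$ are independent. Use the continuity noted after Lemma 3, and then let $L\to\infty$. It follows that $U_j$ converges in law to the variable $\Phi$ at intensity $\kappa p_0(x)$, again with independent limits at distinct points.

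Finally,
$$\int fq_\beta=\kappa^{-1}\int_0^1f(x)U_{\lfloor x/\ell\rfloor}\,dx+o_{\mathbb P}(1).$$
Dominated convergence, applied to the mean and the variance of this integral, gives (19).

*Step 2: analyticity.* We have $E_\rho\Phi=E_\rho\Phi_1+\sum_{L\ge1}E_\rho(\Phi_{L+1}-\Phi_L)$. Fix $\rho$, and let $N_L$ be the number of points in $(-L-1,L+1)$. The function
$$z\longmapsto E_\rho\big[(\Phi_{L+1}-\Phi_L)(z/\rho)^{N_L}e^{-(2L+2)(z-\rho)}\big]$$
is entire. For real $z>0$ it equals $E_z(\Phi_{L+1}-\Phi_L)$. The term $E_z\Phi_1$ is entire in the same way.

Lemma 5 and the bound by $V$ show that $\Phi_{L+1}-\Phi_L$ has $L^2$-norm at most $Ce^{-cL}$. By the Cauchy–Schwarz inequality, the displayed function is bounded in modulus by
$$C\exp\big(-cL+(L+1)|z-\rho|^2/\rho\big).$$
The series therefore converges uniformly in a complex neighbourhood of $\rho$.

*Step 3: the limits of $\varphi$.* Take $p_0=1$, so that $M_\beta\to\varphi(\kappa)$ by (19). Given a sequence $\kappa_j$, choose sample sizes $n_j$ increasing so fast that $M_\beta-\varphi(\kappa_j)\to0$ in probability along them.

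If $\kappa_j\to0$, then (17) and Lemma 4 give $M_\beta\to(2t-1)/(2t+1)$. If $\kappa_j\to\infty$, write $\beta=h^{2t}$. Then $n_jh=\kappa_j^{1+1/(2t)}\to\infty$, and $\sigma\ge1$ if $n_j$ is large enough. Proposition 1 and (6) give $1-M_\beta=O_{\mathbb P}(1/(n_jh))=o_{\mathbb P}(1)$. □

### 4.6 Proofs for Sect. 2

*Proof of Theorem 2* *Part 1.* Choose $h$ such that $a_tI\sigma^2=D_n^2-\|p_0\|_t^2$, and let $\beta_n=h^{2t}$. Then $\sigma\asymp D_n$ and $nh\asymp1/r_n\to\infty$. Proposition 1 and (6) give $M_{c\beta_n}\to1$ for each $c>0$, and
$$D(c\beta_n)^2=\|p_0\|_t^2+c^{-(2t+1)/(2t)}(D_n^2-\|p_0\|_t^2)+o_{\mathbb P}(D_n^2).$$
Thus (8) holds. Put $q=q_{\hat\beta_n}$. Applying (5) to $f-\hat{\mathbb P}_nf$ gives
$$(\hat{\mathbb P}_n-\mathbb P_n)f=-\hat\beta_n\big\langle q,(f-\hat{\mathbb P}_nf)q\big\rangle_t.$$
By (4),
$$\|\hat{\mathbb P}_n-\mathbb P_n\|_{-t}\le C\hat\beta_n\|q\|_t^2=O_{\mathbb P}(r_n).$$
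In particular, $\hat{\mathbb P}_nf\to\mathbb Pf$ in probability. Moreover, $\beta_nD_n^2/r_n\to(a_tI/\delta)^{2t/(2t+1)}$. So (9) gives convergence to (2) for each $f\in W^t$. The convergence is uniform on $\mathcal U_s$, since that set is relatively compact in $W^t$.

*Part 2.* Put
$$M(\kappa)=\int p_0\varphi(\kappa p_0),\qquad\Delta(\kappa)=\frac{1-M(\kappa)}{\kappa^{2t+1}M(\kappa)^2}.$$
By (6) and (19), $n^{-2t}D(\beta)^2\to\Delta(\kappa)$ in probability for $\beta=\kappa^{2t+1}n^{-2t}$. The function $\Delta$ is non-increasing by Lemma 1. By Proposition 3 it is analytic, with $\Delta(0+)=\infty$ and $\Delta(\infty)=0$. It is therefore strictly decreasing.

Let $\kappa$ solve $\Delta(\kappa)=r^{2t+1}$. Then (8) holds with $\beta_n=\kappa^{2t+1}n^{-2t}$. By (6) and (7), $\|q_{\hat\beta_n}-q_{\beta_n}\|_t=o_{\mathbb P}(\beta_n^{-1/2})$. Hence (5) shows that $\int f(q_{\hat\beta_n}-q_{\beta_n})=o_{\mathbb P}(1)$ for $f\in W^t$. The weak limit now follows from (19).

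If $\mathbb P^*=\mathbb P$, then $\varphi$ is constant on the range of $\kappa p_0$, which is a non-degenerate interval. This is impossible, because $\varphi$ is analytic and has different limits at $0$ and $\infty$.

*Part 3.* Write $\mu=\mu_1(0)$, and put
$$b_t=\big((1-\mu)/\mu^2\big)^{1/(2t+1)},\qquad\ell=b_t/(nr_n),\qquad\rho=n\ell=b_t/r_n.$$
By (6) and (17), relation (8) holds with $\beta_n=n\ell^{2t+1}$. Normalizing (17), we get
$$\|\hat p_n-\mathbb P_n*k_n\|_{L^1}=O_{\mathbb P}(1/r_n). \tag{20}$$
The support of $\mathbb P_n*k_n$ has Lebesgue measure $O(\rho)$, so $\|\hat p_n-p_0\|_{L^1}\to2$.

If $r_n=o(n)$, then $n^2\ell\to\infty$. Dividing (18) by the same formula for $f=1$ gives (3) for each $f\in W^1$, with $c_t=b_t\Gamma/\mu>0$. By (20), we also have $\|\hat{\mathbb P}_n-\mathbb P_n\|_{-1}=O_{\mathbb P}(\rho+\ell^{1/2})=O_{\mathbb P}(\rho)$. Compactness again gives uniformity on $\mathcal U_s$. □

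*Proof of Theorem 1* By passing to subsequences, we may assume that $r_n$, $D_n$ and $\sqrt n\,\varepsilon_n$ converge in $[0,\infty]$. Part 1 then follows from Theorem 2 and (20). In Part 2, (a) implies (b), and (b) implies (c).

*(c) implies (d).* Suppose that $\sqrt n\,\varepsilon_n$ has a non-zero limit. If $r_n\to0$, then necessarily $D_n\to\infty$. If $r_n\to\infty$, then necessarily $r_n=O(\sqrt n)=o(n)$.

In each of the three cases of Theorem 2, $\varepsilon_n^{-1}(\hat{\mathbb P}_n-\mathbb P_n)$ therefore converges to a signed measure. It is a positive multiple of the measure with density
$$p_0-I^{-1}p_0^{-1/(2t)},\qquad\frac{d\mathbb P^*}{dx}-p_0,\qquad\text{or}\qquad p_0^2-p_0\int p_0^2,$$
respectively. None of these vanishes, since $p_0$ is not constant. Hence there are a polynomial $f$ and a constant $\Lambda\neq0$ with
$$\hat\nu_n(f)=\nu_n(f)+\sqrt n\,\varepsilon_n(\Lambda+o_{\mathbb P}(1)).$$
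This contradicts (c).

*(d) implies (a).* It suffices to treat $1/2<s<1$. Fix $k\in(1/2,s)$.

Suppose first that $\sqrt n\,r_n\to0$. Take $h$ and $q$ as in Part 1 of the preceding proof, so that $nh^2\to\infty$. As in [10, Proposition 1], extension to $\mathbb R$ followed by Fourier truncation gives, for each $f\in\mathcal U_s$, a function $f_h$ with
$$\|f_h\|_\infty\le C,\qquad\|f_h\|_t\le Ch^{s-t},\qquad\|f-f_h\|_j\le Ch^{s-j}\quad(j=0,k).$$
By (5),
$$\Big|\mathbb P_nf-\int fq\Big|\le\hat\beta_n|\langle q,f_hq\rangle_t|+\|q-p_0\|_{L^2}\|f-f_h\|_{L^2}+|(\mathbb P_n-\mathbb P)(f-f_h)|.$$
By (4) and Proposition 1, the right-hand side is, uniformly in $f\in\mathcal U_s$,
$$O_{\mathbb P}\big((nh)^{-1}+n^{-1/2}h^{s-1/2}+n^{-1/2}h^{s-k}\big)=o_{\mathbb P}(n^{-1/2}).$$
Since $\|q-\hat p_n\|_{L^1}=1-M_{\hat\beta_n}=O_{\mathbb P}(r_n)$, assertion (a) follows.

Suppose next that $r_n\to\infty$. Extend the functions in $\mathcal U_s$ to $\mathbb R$ with uniformly bounded norms. Then $\|f(\cdot+x)-f\|_k\le C|x|^{s-k}$. Since $p_01_\Omega$ has bounded variation, we also have $|\mathbb P(f(\cdot+x)-f)|\le C|x|$. Together with (20), these bounds give
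$$\|\hat{\mathbb P}_n-\mathbb P_n\|_{-s}\le O_{\mathbb P}(1/r_n)+C\ell^{s-k}\|\mathbb P_n-\mathbb P\|_{-k}+C\ell=O_{\mathbb P}(1/r_n)+o_{\mathbb P}(n^{-1/2}). \tag{21}$$
Under (d), this is $o_{\mathbb P}(n^{-1/2})$. □

### 4.7 Proofs for Sect. 3

*Proof of Corollary 1* In Part 1, $nh^2$ is bounded away from zero. By Proposition 1, $\|\hat p_n-p_0\|_\infty=o_{\mathbb P}(1)$. With probability tending to one, $\hat p_n$ therefore belongs to the smaller model and is the unique maximizer there.

In Part 2, $\sqrt n\,r_n\asymp n^{-(t-1/2)/(2t+1)}$, and the upper bound is contained in Theorem 2. Choose a polynomial $f$ with $\int\bar fp_0^{-1/(2t)}\ne0$. The bracket in (2), multiplied by $D^2$, equals
$$\langle p_0,\bar fp_0\rangle_t+(D^2-\|p_0\|_t^2)\,I^{-1}\int\bar fp_0^{-1/(2t)}.$$
This vanishes for at most one value of $D$. □

*Proof of Corollary 2* Pass to subsequences as in the proof of Theorem 1. The upper bound follows from Part 1 of Theorem 2 if $r_n\to0$, and from (21) if $r_n\to\infty$. It is trivial in the remaining case.

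For the lower bound, the proof of Theorem 1 supplies a polynomial $f$ for which $(\hat{\mathbb P}_n-\mathbb P)f/(n^{-1/2}+\varepsilon_n)$ converges in law to a non-degenerate normal variable or to a non-zero constant. □
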